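# Sharp limits of basis-free convex regularization for super-resolution from three orthogonal scans

Claude

*Autonomous unpublished manuscript*

**Abstract**—Prévost and Odille showed that three orthogonal thick-slice MRI scans determine a generic volume of suitable, known Tucker ranks. We ask how much of this noiseless guarantee can be obtained from a convex regularizer that is unitarily invariant in each mode. Their condition on the factor subspaces is that a normalized normal matrix has smallest eigenvalue above 0. We prove that the threshold for convex recovery of all cores is 1, and that the tensor nuclear norm attains it. For uniformly random subspaces and an independent generic core, at any ranks, each such regularizer fails with high probability once the common downsampling ratio exceeds 3. This is sharp at sublinear ranks. If only real orthogonal invariance is required, the critical ratio is exactly 4 for Gaussian cores of equal, growing, sublinear ranks.

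## I. INTRODUCTION

A magnetic resonance imaging (MRI) scan with thick slices is fast, but it has poor resolution in one direction. Multi-frame super-resolution merges three such scans, taken along orthogonal axes, into one isotropic volume. If the slices are $d$ voxels thick, the scans record $3/d$ times as many values as a direct high-resolution acquisition. The protocol thus saves samples only when $d>3$.

Building on [2], Prévost and Odille [1] modelled the volume as a tensor of low multilinear ranks. They proved that a generic volume is determined when one rank is at most the corresponding number of slices, under mild compatibility conditions. Their reconstruction is non-convex and takes the ranks as input. Among their open questions are the choice of these ranks and the use of other regularizers. The usual way to avoid choosing ranks is a convex penalty, such as the nuclear norms of the unfoldings used in [3]. It is therefore natural to ask whether the guarantee of [1] extends to a convex program.

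Existing theory does not answer this question. For matrices with a missing block, Capponi and Stojnic [4] found the worst-case phase transition of the nuclear norm. For tensors, the nuclear norm guarantees of [5] require randomly sampled entries, and only partial descriptions of its subdifferential are available [6]. The lower bounds of [7] concern sums of given norms under Gaussian measurements.

In this paper, we treat all convex regularizers that, like the multilinear ranks, do not depend on a choice of orthonormal bases. We obtain three results for noiseless data.

- For fixed factor subspaces, we find the exact threshold at which a unitarily invariant regularizer can recover all cores. The tensor nuclear norm is optimal (Theorem III.1).
- For uniformly random subspaces and an independent generic core, each unitarily invariant regularizer fails with high probability when $d>3$, whatever the ranks. For $d<3$, the nuclear norm succeeds up to ranks proportional to the dimensions (Theorem III.2).
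- For real volumes and orthogonal invariance only, the critical ratio becomes 4 when the core is Gaussian with equal, growing, sublinear ranks. It remains 3 if all cores of these ranks must be recovered (Theorem III.3 and Corollary III.4).

Spatial penalties, such as total variation and the Beltrami energy, are not basis-free and are not covered.

Our lower bounds have scalar prototypes in work on plank problems. A maximum point of the modulus of a degree-$N$ form on the sphere lies at angle at least $\arcsin N^{-1/2}$ from its zeros over $\mathbb C$, and at least $\pi/(2N)$ over $\mathbb R$. These bounds are stated in [8] and come from arguments of Ortega-Moreno [9] and Zhao [10]. For $N=3$, they give the ratios 3 and 4 for symmetric rank-one tensors. Here we handle arbitrary ranks and unequal principal angles, and prove matching recovery results.

Section II sets up the problem and constructs a competitor to the true volume. Section III contains the recovery analysis, and Section IV applies it to the settings of [1].

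### A. Basic notation

The field $\mathbb K$ is $\mathbb R$ or $\mathbb C$. We write $A^*$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. A contraction is a matrix with $\|A\|\le1$. The mode-$i$ product is $\bullet_i$, and
$$[\mathcal G;A_1,A_2,A_3]=\mathcal G\bullet_1A_1\bullet_2A_2\bullet_3A_3 .$$

### B. Tensor norms and regularizers

The nuclear norm $\|\mathcal T\|_*$ is the least value of $\sum_k|c_k|$ over decompositions $\mathcal T=\sum_kc_k\,x_k\otimes y_k\otimes z_k$ with complex unit vectors. Mode products with contractions do not increase it. For real tensors, $\|\cdot\|_{(r)}$ is the norm whose unit ball is the convex hull of the real tensors with Frobenius norm 1 and multilinear ranks at most $(r,r,r)$.

A *regularizer* is a finite convex function $\mathcal R$ with $\mathcal R(\mathcal T)>\mathcal R(0)=0$ for $\mathcal T\ne0$. It is *unitarily invariant* if it is defined on complex tensors and unchanged by unitary mode products. It is *orthogonally invariant* if it is defined on real tensors and unchanged by orthogonal mode products. The first class contains the Tikhonov penalty $\|\mathcal T\|_F^2$, all Schatten norms of unfoldings, the nuclear norm, and their sums. Its members can also be applied to real data.

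By the SVD, a square contraction is a convex combination of unitary matrices, which can be taken orthogonal in the real case. Hence both classes satisfy
$$\mathcal R([\mathcal T;A_1,A_2,A_3])\le\mathcal R(\mathcal T),\qquad \mathcal R(c\mathcal T)<\mathcal R(\mathcal T),\tag{1}$$
for square contractions $A_i$ over the relevant field, $0\le c<1$ and $\mathcal T\neq0$.

## II. SUPER-RESOLUTION BY CONVEX REGULARIZATION

### A. The image reconstruction problem

The volume $\mathcal Z\in\mathbb K^{n_1\times n_2\times n_3}$ is observed through
$$\mathcal Y_i=\mathcal Z\bullet_iD_i,\qquad i=1,2,3,$$
where $D_i\in\mathbb R^{m_i\times n_i}$ has full row rank and $0<m_i<n_i$. Two volumes have the same scans exactly when their difference lies in
$$\mathcal N=\ker D_1\otimes\ker D_2\otimes\ker D_3 .$$
The number of recorded values divided by the number of voxels is
$$\tau=\frac{m_1}{n_1}+\frac{m_2}{n_2}+\frac{m_3}{n_3}.$$

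We study the following program over $\mathbb K$:
$$\min\ \mathcal R(\mathcal T)\quad\text{subject to}\quad\mathcal T\in\mathcal Z+\mathcal N.\tag{2}$$
We say that $\mathcal R$ *recovers* $\mathcal Z$ if $\mathcal Z$ is the only minimizer. It *misses* $\mathcal Z$ if $\mathcal Z$ is not a minimizer at all.

### B. Coupled Tucker reformulation

Let $\mathcal Z=[\mathcal G;U_1,U_2,U_3]$, where $U_i\in\mathbb K^{n_i\times R_i}$ has orthonormal columns. Let $P_i$ be the orthogonal projector onto the row space of $D_i$, and put
$$M_i=U_i^*P_iU_i .$$
Denote its smallest and largest eigenvalues by $a_i$ and $b_i$, and set
$$a=a_1+a_2+a_3,\qquad b=b_1+b_2+b_3 .$$
These are the extreme eigenvalues of the Kronecker sum of $M_1,M_2,M_3$. That sum is the normal matrix of [1, Eq. (10)] when the rows of each $D_i$ are orthonormalized and the weights are 1. The condition of [1, Theorem III.1] that some $D_iU_i$ has full column rank reads $a>0$.

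For an invariant regularizer, the convex function
$$f(\mathcal G)=\mathcal R([\mathcal G;U_1,U_2,U_3])$$
does not depend on the $U_i$.

### C. Proposed competitor

For $\omega\in\mathbb C$, let $B_i(\omega)=I-P_i+\omega P_i$ and
$$\mathcal Z(\omega)=[\mathcal Z;B_1(\omega),B_2(\omega),B_3(\omega)].$$
Then $\mathcal Z(1)=\mathcal Z$, and $\mathcal Z(0)\in\mathcal N$ is the part of the volume that no scan sees. The competitor is obtained by shrinking this part. The next lemma adapts the maximum-principle argument of [9].

**Lemma II.1.** *For $t>1$, let $\mathcal Z_t=\mathcal Z-(1-t^{-2})\mathcal Z(0)$ and*
$$\mathcal G_t=t^{-1}[\mathcal G;S_1,S_2,S_3],\qquad S_i=\big(I+(t^2-1)M_i\big)^{1/2}.$$
*Then $\mathcal Z_t$ is feasible in (2), and $\mathcal R(\mathcal Z_t)\le f(\mathcal G_t)$ for every unitarily invariant regularizer.*

*Proof.* Feasibility holds because $\mathcal Z(0)\in\mathcal N$, and this tensor is real when $\mathcal Z$ is.

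Let $\nu$ be the Poisson probability measure on the circle $|\omega|=t$ for the point 1. Thus $\int h\,d\nu=h(1)$ for polynomials $h$. Since $\omega^{-1}=\bar\omega/t^2$ on this circle, we also have $\int\omega^{-1}d\nu=t^{-2}$. Taking $h(\omega)=(\mathcal Z(\omega)-\mathcal Z(0))/\omega$ gives
$$\mathcal Z_t=\int\omega^{-1}\mathcal Z(\omega)\,d\nu(\omega).\tag{3}$$

For $|\omega|=t$, the Gram matrix of $B_i(\omega)U_i$ is $S_i^2$. Hence $B_i(\omega)U_i=V_iS_i$, where $V_i$ has orthonormal columns. The phase of $\omega^{-1}$ can be absorbed in $V_1$. So $\mathcal R$ takes the constant value $f(\mathcal G_t)$ on the integrand, and Jensen's inequality concludes. ∎

## III. EXACT RECOVERY ANALYSIS

### A. Deterministic recovery

We first fix the factors and let the core vary.

**Theorem III.1.** *Let $U_1,U_2,U_3$ be given, with the modes numbered so that $a_1\ge a_2\ge a_3$.*

1) *If $a>1$, the nuclear norm recovers $\mathcal Z$ for every core. More precisely, for all $\mathcal X\in\mathcal N$,*
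$$\|\mathcal Z+\mathcal X\|_*\ge\|\mathcal Z\|_*+\gamma\|\mathcal X\|_*,\qquad\gamma=(1-1/a)\sqrt{a_1a_2}>0.\tag{4}$$

2) *If $a<1$, each unitarily invariant regularizer misses $\mathcal Z$ for a nonempty open set of cores.*

3) *If $b<1$, each unitarily invariant regularizer misses $\mathcal Z$ for every nonzero core. The minimum in (2) is at most $\mathcal R(\kappa(b)\mathcal Z)$, where $\kappa(b)=\sqrt b\,(3-b)/2<1$.*

*Proof.*

• *Proof of 3).* If $b=0$, then $\mathcal Z\in\mathcal N$ and $0$ is feasible. Otherwise, take $t^2=(3-b)/(2b)>1$ in Lemma II.1. By the AM–GM inequality,
$$t^{-1}\prod_i\|S_i\|\le t^{-1}\big(1+(t^2-1)b/3\big)^{3/2}=\kappa(b).\tag{5}$$
Now (1) gives $f(\mathcal G_t)\le\mathcal R(\kappa(b)\mathcal Z)<\mathcal R(\mathcal Z)$.

• *Proof of 2).* Let $g_i$ be a unit eigenvector of $M_i$ for $a_i$, and take $\mathcal G=g_1\otimes g_2\otimes g_3$. Apply part 3) to the one-column factors $U_ig_i$. It gives $\mathcal X\in\mathcal N$ with $\mathcal R(\mathcal Z+\mathcal X)<\mathcal R(\mathcal Z)$. By continuity, this inequality persists for all nearby cores.

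• *Proof of 1).* We construct a linear map that vanishes on $\mathcal N$, returns the core, and does not increase the nuclear norm.

*Step 1: a scalar inequality.* For $s_i,p_i,q_i\ge0$ with $s_1+s_2+s_3=1$, we claim that
$$s_1q_1p_2p_3+s_2p_1q_2p_3+s_3p_1p_2q_3\le\prod_i\big((1-s_i)p_i^2+s_iq_i^2\big)^{1/2}.\tag{6}$$
This is a form of the known spectral norm of weighted W states [11]. We give a direct proof.

By continuity, assume that all $s_i,p_i$ are positive, and put $y_i=q_i/p_i$. Let $s=s_1+s_2$ and $y=(s_1y_1+s_2y_2)/s$. Expanding gives
$$\prod_{i=1}^2(1-s_i+s_iy_i^2)-(1-s+sy^2)=s_1s_2\Big[(1-y_1y_2)^2+\big(\tfrac1s-1\big)(y_1-y_2)^2\Big]\ge0 .$$
Merging $(s,y)$ with $(s_3,y_3)$ in the same way yields $\prod_i(1-s_i+s_iy_i^2)\ge(\sum_is_iy_i)^2$, which is (6).

*Step 2: two left inverses in each mode.* Put $s_i=a_i/a<1$, $\delta=1-1/a$ and $Q_i=I-U_iU_i^*$. Define
$$H_i=M_i^{-1}U_i^*P_i-U_i^*\ \text{ if }a_i>0,\qquad H_i=0\ \text{ if }a_i=0.\tag{7}$$
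Then $H_iU_i=0$, so $H_i=H_iQ_i$. If $a_i>0$, then $H_iH_i^*=M_i^{-1}-I$, so $\|H_i\|^2=(1-a_i)/a_i$. Set
$$F_i=U_i^*+H_i,\qquad E_i=U_i^*-\frac{s_i}{1-s_i}H_i .$$
Both are left inverses of $U_i$, and $s_iF_i$ vanishes on $\ker D_i$. Since $s_i\le a_i$, we have $\frac{s_i}{1-s_i}\|H_i\|^2\le1/a$. Therefore every unit vector $x$ satisfies
$$(1-s_i)\|E_ix\|^2+s_i\|F_ix\|^2=\|U_i^*x\|^2+\frac{s_i}{1-s_i}\|H_ix\|^2\le1-\delta\|Q_ix\|^2.\tag{8}$$

*Step 3: the map.* Let
$$\Pi(\mathcal T)=s_1[\mathcal T;F_1,E_2,E_3]+s_2[\mathcal T;E_1,F_2,E_3]+s_3[\mathcal T;E_1,E_2,F_3].$$
It vanishes on $\mathcal N$, and $\Pi(\mathcal Z)=\mathcal G$. Because the coefficients are nonnegative, the scalar bound (6) transfers to vectors, as in [12]. For unit vectors $x_i$ and $\xi_i=\|Q_ix_i\|$, the triangle inequality, (6) and (8) give
$$\|\Pi(x_1\otimes x_2\otimes x_3)\|_*\le\prod_i(1-\delta\xi_i^2)^{1/2}\le1-\delta\xi_1\xi_2 .$$
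Summing over an optimal decomposition, we obtain for every $\mathcal T$
$$\|\Pi(\mathcal T)\|_*+\delta\|[\mathcal T;Q_1,Q_2,I]\|_*\le\|\mathcal T\|_* .$$
For $\mathcal T=\mathcal Z+\mathcal X$, the left side equals $\|\mathcal Z\|_*+\delta\|[\mathcal X;Q_1,Q_2,I]\|_*$.

Finally, $a_2>0$ because $a_1\le1<a$. For $v\in\ker D_i$ we have $\|U_i^*v\|^2\le(1-a_i)\|v\|^2$, so $\|Q_iv\|\ge\sqrt{a_i}\|v\|$. For $i=1,2$, the restriction of $Q_i$ to $\ker D_i$ thus has a left inverse of norm at most $a_i^{-1/2}$. Hence
$$\|[\mathcal X;Q_1,Q_2,I]\|_*\ge\sqrt{a_1a_2}\,\|\mathcal X\|_*,$$
which proves (4). ∎

Inequality (4) also controls model error. Suppose that the true volume is an arbitrary $\mathcal T$, and that $\widehat{\mathcal T}$ minimizes the nuclear norm over $\mathcal T+\mathcal N$. With $\mathcal X=\widehat{\mathcal T}-\mathcal T$, the triangle inequality gives $\|\mathcal Z+\mathcal X\|_*\le\|\mathcal Z\|_*+2\|\mathcal T-\mathcal Z\|_*$. So, for any $\mathcal Z$ as in part 1),
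$$\|\widehat{\mathcal T}-\mathcal T\|_*\le(2/\gamma)\|\mathcal T-\mathcal Z\|_* .$$

### B. Generic recovery

We call the factors *uniform* if they are independent and uniformly distributed among matrices over $\mathbb K$ with orthonormal columns. After orthonormalization, part 1) below includes independent standard Gaussian factors and core, an instance of the generic model of [1].

**Theorem III.2.** *Let the factors be uniform, and let $n=\min_in_i$.*

1) *Let the ranks be arbitrary, and let the core be absolutely continuous and independent of the factors. Fix a unitarily invariant regularizer, which may depend on the ranks and on the $D_i$. If $\tau<1$, it misses $\mathcal Z$ with probability at least*
$$1-\exp\big(-\beta n(1-\tau)^2/3\big),$$
*where $\beta=1$ for $\mathbb K=\mathbb R$ and $\beta=2$ for $\mathbb K=\mathbb C$.*

2) *Let $n\to\infty$ with $m_i/n_i\to\tau_i\in(0,1)$ and $R_i/n_i\to\rho_i\in[0,1]$. Put*
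$$\ell_i=\Big(\max\big\{0,\sqrt{\tau_i(1-\rho_i)}-\sqrt{\rho_i(1-\tau_i)}\big\}\Big)^2,\qquad\ell=\ell_1+\ell_2+\ell_3 .$$
*The following hold with probability tending to 1. If $\ell>1$, the nuclear norm recovers $\mathcal Z$ for every core. If $\ell<1$, each unitarily invariant regularizer misses $\mathcal Z$ for a nonempty open set of cores.*

As the $\rho_i$ tend to 0, $\ell$ tends to $\tau_1+\tau_2+\tau_3$. The threshold $\tau=1$ in part 1) is therefore sharp.

*Proof.*

• *Proof of 1).* A finite convex function is differentiable almost everywhere. We may thus condition on a core $\mathcal G\ne0$ at which $f$ has a real derivative $df$. By convexity, $c:=df(\mathcal G)[\mathcal G]\ge f(\mathcal G)>0$.

For Hermitian $A$ over $\mathbb K$, put
$$\varphi_i(A)=c^{-1}df(\mathcal G)[\mathcal G\bullet_iA].$$
If $A\succeq0$, then $I-\varepsilon A$ is a contraction for small $\varepsilon>0$, and (1) gives $\varphi_i(A)\ge0$. Also $\varphi_i(I)=1$. Hence $\varphi_i(A)=\operatorname{tr}(W_iA)$, with $W_i\succeq0$ of trace 1. The matrices $W_i$ depend on $f$ and $\mathcal G$, but not on the factors.

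In Lemma II.1, $\mathcal G_1=\mathcal G$ and
$$\frac{d}{dt}f(\mathcal G_t)\Big|_{t=1}=c\Big(\sum_i\operatorname{tr}(W_iM_i)-1\Big).$$
So $\mathcal R$ misses $\mathcal Z$ unless
$$\sum_i\operatorname{tr}(W_iM_i)\ge1.\tag{9}$$

Diagonalizing $W_i$ writes $\operatorname{tr}(W_iM_i)$ as a convex combination of variables $\|P_iu\|^2$, each with $u$ uniform on the sphere. These have law $\mathrm{Beta}(\beta m_i/2,\beta(n_i-m_i)/2)$ and mean $m_i/n_i$. By [13], a $\mathrm{Beta}(p,q)$ variable $B$ satisfies
$$\mathbb E\,e^{s(B-\mathbb EB)}\le e^{s^2/(8(p+q+1))}\qquad(s\in\mathbb R).$$
Jensen's inequality within each mode and independence across modes give
$$\mathbb E\exp\Big(s\Big(\sum_i\operatorname{tr}(W_iM_i)-\tau\Big)\Big)\le e^{3s^2/(4\beta n)} .$$
Markov's inequality with $s=2\beta n(1-\tau)/3$ bounds the probability of (9) as claimed.

• *Proof of 2).* The matrix $M_i$ belongs to a Jacobi ensemble. For $0<\rho_i<\tau_i$, its empirical spectrum converges to a law whose support begins at $\ell_i$ [14], and its smallest eigenvalue converges to $\ell_i$ in probability [15]. Hence its two smallest eigenvalues both tend to $\ell_i$.

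The remaining cases follow by interlacing. If $\rho_i\ge\tau_i$, deleting columns of $U_i$ shows that these two eigenvalues tend to 0. If $\rho_i=0$, we add columns and apply the result to both $P_i$ and $I-P_i$. This shows that $a_i$ and $b_i$ both tend to $\tau_i$. In all cases $a\to\ell$, and Theorem III.1 applies. ∎

### C. Recovery under orthogonal invariance

We now take $\mathbb K=\mathbb R$ and allow all orthogonally invariant regularizers. Define
$$\sigma_-=\sum_i\arcsin\sqrt{a_i},\qquad\sigma_+=\sum_i\arcsin\sqrt{b_i}.$$

**Theorem III.3.** *Let real factors be given.*

1) *Suppose that the ranks are $(r,r,r)$ and $\sigma_-\ge\pi/2+\eta$, with $\eta>0$ fixed. If $r=1$, then $\|\cdot\|_{(r)}$ recovers $\mathcal Z$. If the core has independent standard Gaussian entries, it recovers $\mathcal Z$ with probability tending to 1 as $r\to\infty$, uniformly in the dimensions and factors.*

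2) *If $\sigma_+<\pi/2$, each orthogonally invariant regularizer misses $\mathcal Z$ for every nonzero core.*

3) *Suppose that all $R_i\ge3$, and let $a_i'$ be the second smallest eigenvalue of $M_i$. If $a':=\sum_ia_i'<1$, each orthogonally invariant regularizer misses $\mathcal Z$ for a nonempty open set of cores.*

*Proof.*

• *Proof of 3).* In the span of the two extreme eigenvectors of $M_i$, choose a unit vector with Rayleigh quotient $a_i'$. Pair it with the second eigenvector and apply $U_i$. This gives $V_i\in\mathbb R^{n_i\times2}$ with orthonormal columns in the range of $U_i$ and $V_i^\top P_iV_i=a_i'I_2$.

Let $\zeta=(1,\mathrm i)^\top$ and $\mathcal C=\operatorname{Re}(\zeta\otimes\zeta\otimes\zeta)$. Take
$$\mathcal W=V_1\zeta\otimes V_2\zeta\otimes V_3\zeta,\qquad\mathcal Z=\operatorname{Re}\mathcal W=[\mathcal C;V_1,V_2,V_3]\ne0 .$$
Let $O_\theta$ be the real rotation with $O_\theta\zeta=e^{\mathrm i\theta}\zeta$. For $\omega=te^{\mathrm i\theta}$,
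$$\operatorname{Re}\big(\omega^{-1}\mathcal W(\omega)\big)=t^{-1}[\mathcal C;A_1O_{-\theta},A_2,A_3],\qquad A_i=(I-P_i)V_i+tP_iV_iO_\theta .$$
Here $A_i^\top A_i=(1+(t^2-1)a_i')I_2$.

If $a'>0$, take the real part of (3) for $\mathcal W$, with $t^2=(3-a')/(2a')$. As in (5), we obtain a feasible tensor with penalty at most $\mathcal R(\kappa(a')\mathcal Z)<\mathcal R(\mathcal Z)$. If $a'=0$, then $0$ is feasible. In both cases, continuity gives an open set of cores.

• *Proof of 2).* Write $\sigma=\sigma_+$. If $\sigma=0$, then $0$ is feasible, so assume $\sigma>0$. Choose the columns of each $U_i$ to diagonalize $M_i$. Each column is then $e\cos\alpha+h\sin\alpha$, with $e\in\ker D_i$, $h\perp\ker D_i$ and $0\le\alpha\le\arcsin\sqrt{b_i}$. We take $h=0$ when $\alpha=0$. Within a mode, all the nonzero vectors $e,h$ are orthonormal.

Replace every angle $\alpha$ by $t\alpha$, keep the core, and call the result $\mathcal V(t)$. Then $\mathcal V(1)=\mathcal Z$, $\mathcal V(0)\in\mathcal N$, and each $\pm\mathcal V(t)$ is obtained from $\mathcal Z$ by orthogonal mode products. Moreover, $\mathcal V(t)$ is a finite combination of exponentials $e^{\mathrm i\xi t}$ with $|\xi|\le\sigma$.

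We use an interpolation formula of Boas type [16]. Put $t_k=(k+\frac12)\pi/\sigma$ for $k\in\mathbb Z$. The function $(e^{\mathrm i\xi}-\cos\sigma)e^{-\mathrm i\xi t_0}$ equals $\sin\sigma$ at both ends of $[-\sigma,\sigma]$. Its Fourier coefficients on this interval are
$$c_k=\frac{(-1)^k\cos\sigma}{\sigma\,t_k(t_k-1)} .$$
They are summable, so $e^{\mathrm i\xi}-\cos\sigma=\sum_kc_ke^{\mathrm i\xi t_k}$ for $|\xi|\le\sigma$. Since $|t_k|>1$, we have $(-1)^kc_k>0$, and evaluation at $\xi=\sigma$ gives $\sum_k|c_k|=\sin\sigma$. Therefore
$$\mathcal Z-\cos\sigma\,\mathcal V(0)=\sum_kc_k\mathcal V(t_k).$$
The left side is feasible. By convexity, its penalty is at most $\mathcal R(\sin\sigma\,\mathcal Z)<\mathcal R(\mathcal Z)$.

• *Proof of 1).* See the Appendix. ∎

**Corollary III.4.** *Take real uniform factors in the limit of Theorem III.2, part 2).*

1) *Let the core be standard Gaussian and independent of the factors, with ranks $(r,r,r)$. Assume $r=1$, or $r\to\infty$ with $r=o(n)$. With probability tending to 1, $\|\cdot\|_{(r)}$ recovers $\mathcal Z$ if $\sum_i\arcsin\sqrt{\tau_i}>\pi/2$, and every orthogonally invariant regularizer misses $\mathcal Z$ if this sum is below $\pi/2$.*

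2) *If all $R_i\ge3$, the negative statement of Theorem III.2, part 2), holds for all orthogonally invariant regularizers.*

*Proof.* Combine Theorem III.3 with the eigenvalue limits in the proof of Theorem III.2. ∎

For $\tau_i=1/d$, the threshold in part 1) is $d=4$.

## IV. EXAMPLES

### A. Random volumes

The experiments of [1] use $n_i=224$. For $d=4$ and ranks $(220,220,50)$, a real volume with Gaussian factors and core is identifiable with probability 1 [1, Theorem III.2]. By our Theorem III.2, any fixed unitarily invariant regularizer recovers it with probability below $0.01$. For $d=8$ and ranks $(220,220,28)$, the volume is again identifiable, and the bound is below $3\cdot10^{-13}$.

For $d=2$ and equal ranks $\rho n$, the asymptotic threshold for convex recovery of all cores is $\rho=\frac12-\frac{\sqrt2}3\approx0.029$. Generic identifiability extends to $\rho=\frac12$.

### B. Arbitrary factors

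Anatomical factors are smooth rather than uniform, but Theorem III.1 still applies. Suppose that $R_1>m_1$ and $R_2>m_2$, as at ranks $(220,220,50)$. Then $M_1$ and $M_2$ are singular, so $a\le1$. Equality forces $P_3U_3=U_3$, in which case $\mathcal Z$ follows from $\mathcal Y_3$ alone by a pseudoinverse. In every other case, each unitarily invariant regularizer misses an open set of cores.

### C. A single bright voxel

Let each $D_i$ average consecutive blocks of $d$ samples, and let $\mathcal Z$ be a single voxel of value 1. It satisfies the recovery conditions of [1] for every $d$. Here $a=b=3/d$. It is therefore missed by every unitarily invariant regularizer for $d\ge4$, and by every orthogonally invariant one for $d\ge5$.

Tuning the weights does not help. Let $\mathcal R$ be unitarily invariant, let $d\ge4$, and let $\widehat{\mathcal Z}$ minimize
$$\sum_i\lambda_i\|\mathcal Y_i-\mathcal T\bullet_iD_i\|_F^2+\mu\mathcal R(\mathcal T),\qquad\lambda_i\ge0,\ \mu>0 .$$
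Comparison with the competitor gives $\mathcal R(\widehat{\mathcal Z})\le\mathcal R(\kappa(3/d)\mathcal Z)$. Projecting onto the voxel and using (1), we find that its reconstructed amplitude is at most $\kappa(3/d)$. For $d=8$, this is below $0.81$.

## V. CONCLUSION

For unitarily invariant convex regularization, the eigenvalue threshold 0 of [1] becomes 1. On volumes with uniform factors and an independent generic core, such methods asymptotically need at least as many recorded values as a direct acquisition. Orthogonal invariance allows the ratio to approach 4 in the Gaussian regime of Corollary III.4, and no further.

We have not treated the cases of equality, or the exact transition for a typical core at proportional ranks. The tensor nuclear norm is NP-hard to compute [17], and it remains open whether a tractable regularizer attains the same thresholds.

## APPENDIX

We prove Theorem III.3, part 1). For real $r\times r$ matrices, put
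$$\Delta(X,Y,W)=\langle\mathcal G,[\mathcal G;X,Y,W]\rangle-\operatorname{tr}X\operatorname{tr}Y\operatorname{tr}W .$$

*Step 1: concentration.* Fix $\varepsilon>0$. We claim that, with probability tending to 1, the following bounds and their versions with permuted modes hold for all $X,Y,W$:
$$|\Delta(X,I,I)|\le\varepsilon r^2\operatorname{tr}X\quad\text{if }X\succeq0,\tag{10}$$
$$|\Delta(X,Y,W)|\le\varepsilon r^2\|X\|_F\|Y\|_F\|W\|.\tag{11}$$
Sharper estimates of the second kind appear in [18]. We use only standard Gaussian bounds [19].

Bound (10) holds because an $r\times r^2$ Gaussian matrix has singular values $r+O(\sqrt r)$ with probability tending to 1.

For (11), recall the Hanson–Wright inequality. For a standard Gaussian vector $g$ and an absolute constant $C$,
$$|g^\top Ag-\operatorname{tr}A|\le C(\|A\|_F\sqrt u+\|A\|u)$$
outside an event of probability $2e^{-u}$. Consider the three convex bodies
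$$\{\|X\|_F\le1,\ \|X\|\le r^{-1/3}\},\qquad\{\|Y\|_F\le1\},\qquad\{\|W\|\le1\}.$$
Each has a $\frac12$-net, in its own norm, with at most $5^{r^2}$ points. The supremum of $|\Delta|$ over the bodies is at most 8 times its maximum over the nets. The Kronecker product of $X,Y,W$ has Frobenius norm at most $\sqrt r$ and operator norm at most $r^{-1/3}$. A union bound with $u=5r^2$ thus gives $\Delta=O(r^{5/3})$ on these bodies. The same holds with the modes permuted.

Now let $X,Y$ have Frobenius norm at most 1, and split their singular values at $r^{-1/3}$. Only the term $\Delta(X'',Y'',W)$ containing the two large parts remains to be bounded. Each of $X'',Y''$ has nuclear norm at most $r^{1/3}$. The same net argument, on three unit balls of $\mathbb R^r$, gives $|\langle\mathcal G,x\otimes y\otimes z\rangle|=O(\sqrt r)$ uniformly over unit vectors. Hence $\Delta=O(r)$ when its first two arguments have rank one and norm 1. It follows that $\Delta(X'',Y'',W)=O(r^{5/3})$, which proves (11).

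If $r=1$, the zero core is trivial, and otherwise we scale to $\mathcal G=1$. Then $\Delta=0$, so (10) and (11) hold as well.

*Step 2: the certificate.* Scale the angles $\arcsin\sqrt{a_i}$ down proportionally to angles $\alpha_i<\pi/2$ with sum $\pi/2+\eta/2$. Put
$$t_i=\tan\alpha_i,\qquad w=(t_1t_2+t_1t_3+t_2t_3)^{-1}.$$
The addition formula for the cosine gives $1/w\ge1+\sin(\eta/2)$. We can therefore fix $\varepsilon$, depending only on $\eta$, with $128\varepsilon<1-w$.

With $H_i$ from (7), let $C_i$ be the matrix obtained by stacking $U_i^\top$ above $-t_iH_i$. It is a contraction, since $t_i\|H_i\|\le1$ and $H_iU_i=0$. On $\ker D_i$, its lower block equals $t_i$ times its upper block.

Let $\mathcal L$ be the $2\times2\times2$ tensor whose nonzero entries are
$$L_{000}=1,\qquad L_{011}=L_{101}=L_{110}=-w .$$
Let $\mathcal H$ be the $2r\times2r\times2r$ tensor with blocks $L_{jkl}\mathcal G$, and define
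$$\Lambda(\mathcal T)=\langle\mathcal H,[\mathcal T;C_1,C_2,C_3]\rangle .$$
By the choice of $w$, $\Lambda$ vanishes on $\mathcal N$. Also $\Lambda(\mathcal Z)=\|\mathcal G\|_F^2$.

*Step 3: low-rank projections of $\mathcal H$.* Let $A_1,A_2,A_3$ be orthogonal projectors of rank $r$ on $\mathbb R^{2r}$, with $r\times r$ blocks $A_i^{jk}$, $j,k\in\{0,1\}$. Put $x_i=\operatorname{tr}A_i^{11}/r$ and $x=\max_ix_i$. We claim that
$$\|[\mathcal H;A_1,A_2,A_3]\|_F^2\le\|\mathcal G\|_F^2-(1-w-128\varepsilon)r^3x.\tag{12}$$

The $2\times2$ matrices $\bar A_i=(\operatorname{tr}A_i^{jk}/r)_{j,k}$ are positive semidefinite with trace 1. On the unit vectors $(\cos\theta_i,\sin\theta_i)$, the form $\mathcal L$ equals
$$w\cos(\theta_1+\theta_2+\theta_3)+(1-w)\prod_i\cos\theta_i .$$
Its square is at most $w+(1-w)\prod_i\cos^2\theta_i$. Averaging over the spectral decompositions of the $\bar A_i$ gives
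$$\langle\mathcal L,[\mathcal L;\bar A_1,\bar A_2,\bar A_3]\rangle\le w+(1-w)\prod_i(1-x_i)\le1-(1-w)x.\tag{13}$$

Call the matrices $I-A_i^{00}$, $A_i^{11}$, $A_i^{01}$ and $A_i^{10}$ *small*. The first two are positive contractions with trace $rx_i$, and $A_i^{10}A_i^{01}=A_i^{11}-(A_i^{11})^2$. So every small matrix is a contraction with squared Frobenius norm at most $rx$.

The left side of (12) equals $\langle\mathcal H,[\mathcal H;A_1,A_2,A_3]\rangle$. Expand it in blocks, writing $A_i^{00}=I-(I-A_i^{00})$. This produces at most 128 terms $\langle\mathcal G,[\mathcal G;X,Y,W]\rangle$, with coefficients of modulus at most 1.

- The only term with no small matrix is $\|\mathcal G\|_F^2$.
- A term with exactly one small matrix involves some $I-A_i^{00}$, because every index of $\mathcal L$ in use other than $000$ contains two ones. It is covered by (10).
- All other terms are covered by (11).

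Each term of the last two kinds is thus within $\varepsilon r^3x$ of its product of traces. With their coefficients, these products sum to $r^3(\langle\mathcal L,[\mathcal L;\bar A_1,\bar A_2,\bar A_3]\rangle-1)$. Hence (13) implies (12).

*Step 4: uniqueness.* Let $\mathcal T$ have Frobenius norm 1 and ranks at most $(r,r,r)$. The tensor $[\mathcal T;C_1,C_2,C_3]$ has norm at most 1 and is fixed by some projectors $A_i$ as above. By (12) and the Cauchy–Schwarz inequality, $\Lambda(\mathcal T)\le\|\mathcal G\|_F$.

Equality forces $x=0$. In that case $\Lambda(\mathcal T)=\langle\mathcal Z,\mathcal T\rangle$, so $\mathcal T=\mathcal Z/\|\mathcal G\|_F$. This is therefore the only point of the unit ball of $\|\cdot\|_{(r)}$ at which $\Lambda$ equals $\|\mathcal G\|_F$.

Finally, let $\mathcal Z'$ be feasible with $\|\mathcal Z'\|_{(r)}\le\|\mathcal Z\|_{(r)}\le\|\mathcal G\|_F$. Then $\mathcal Z'/\|\mathcal G\|_F$ lies in the unit ball, and $\Lambda(\mathcal Z')=\|\mathcal G\|_F^2$. Hence $\mathcal Z'=\mathcal Z$. ∎

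## REFERENCES

[1] C. Prévost and F. Odille, "Super-resolution reconstruction of brain 3D magnetic resonance images using a coupled tensor multilinear approximation," preprint hal-03687137, 2022.

[2] C. Prévost, K. Usevich, P. Comon, and D. Brie, "Hyperspectral super-resolution with coupled Tucker approximation: Recoverability and SVD-based algorithms," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[3] F. Shi, J. Cheng, L. Wang, P.-T. Yap, and D. Shen, "LRTV: MR image super-resolution with low-rank and total variation regularizations," *IEEE Trans. Med. Imaging*, vol. 34, 2015.

[4] A. Capponi and M. Stojnic, "Causal inference (C-inf): closed form worst case typical phase transitions," arXiv:2301.00793, 2023.

[5] M. Yuan and C.-H. Zhang, "On tensor completion via nuclear norm minimization," *Found. Comput. Math.*, vol. 16, 2016.

[6] J. Guan, B. Jiang, and Z. Li, "On decomposability and subdifferential of the tensor nuclear norm," arXiv:2510.04647, 2025.

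[7] C. Mu, B. Huang, J. Wright, and D. Goldfarb, "Square deal: Lower bounds and improved relaxations for tensor recovery," in *Proc. ICML*, 2014.

[8] A. Glazyrin, R. Karasev, and A. Polyanskii, "Covering by planks and avoiding zeros of polynomials," arXiv:2112.05382, 2021.

[9] O. Ortega-Moreno, "The complex plank problem, revisited," arXiv:2111.03961, 2021.

[10] Y. Zhao, "Exploring a planet, revisited," *Amer. Math. Monthly*, vol. 129, 2022.

[11] S. Tamaryan, A. Sudbery, and L. Tamaryan, "Duality and the geometric measure of entanglement of general multiqubit W states," *Phys. Rev. A*, vol. 81, 2010.

[12] H. Zhu, L. Chen, and M. Hayashi, "Additivity and non-additivity of multipartite entanglement measures," *New J. Phys.*, vol. 12, 2010.

[13] O. Marchal and J. Arbel, "On the sub-Gaussianity of the Beta and Dirichlet distributions," *Electron. Commun. Probab.*, vol. 22, 2017.

[14] K. W. Wachter, "The limiting empirical measure of multiple discriminant ratios," *Ann. Statist.*, vol. 8, 1980.

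[15] I. M. Johnstone, "Multivariate analysis and Jacobi ensembles: Largest eigenvalue, Tracy–Widom limits and rates of convergence," *Ann. Statist.*, vol. 36, 2008.

[16] R. P. Boas, *Entire Functions*, Academic Press, 1954.

[17] S. Friedland and L.-H. Lim, "Nuclear norm of higher-order tensors," *Math. Comp.*, vol. 87, 2018.

[18] J. Briët and T. Vidick, "Explicit lower and upper bounds on the entangled value of multiplayer XOR games," *Comm. Math. Phys.*, vol. 321, 2013.

[19] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
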